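# A Short Proof of the Capture Theorem for Higher-Order Datalog with Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charalambidis, Kostopoulos, Nomikos and Rondogiannis showed that, for every $k\ge1$, $(k+1)$-Order Datalog$^\neg$ expresses exactly the generic queries in $k$-EXP under the well-founded semantics. Under brave and cautious stable reasoning the classes are $k$-NEXP and co-$k$-NEXP. The database need not be ordered, and stratified programs without existential predicate variables suffice, with choice rules added in the stable case. We give a short proof of all these statements. The recursion in our programs terminates, so a single induction replaces the analysis of their three-valued fixpoints. The machine simulation uses one level of binary arithmetic, whatever the value of $k$, and one recursive rule scheme.

**Keywords:** Higher-Order Datalog, Descriptive Complexity, Well-Founded Semantics, Stable Model Semantics.

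## 1 Introduction

In several declarative languages, each additional order of types buys one exponential of running time. Jones (2001) proved this for read-only functional programs, and Charalambidis et al. (2019) for positive Higher-Order Datalog on ordered databases. Related characterizations are known for higher-order logic, with and without fixpoints (Hella and Turull-Torres 2006; Freire and Martins 2011; Milchior 2014).

Bogaerts et al. (2024) equipped Higher-Order Datalog with negation, written Higher-Order Datalog$^\neg$, with a well-founded and a stable model semantics. Charalambidis et al. (2025) then determined its expressive power, as shown in Table 1. The superscript $\not\exists$ means that existential predicate variables are forbidden.

*Table 1. The capture theorem (generic queries, unordered databases, $k\ge1$).*

| Semantics | Class captured by $(k+1)$-Order Datalog$^\neg$ | Fragment of order $k+1$ that suffices |
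|---|---|---|
| Well-founded | $k$-EXP | Stratified Datalog$^{\neg,\not\exists}$ |
| Stable, brave | $k$-NEXP | Stratified+Choices Datalog$^{\neg,\not\exists}$ |
| Stable, cautious | co-$k$-NEXP | Stratified+Choices Datalog$^{\neg,\not\exists}$ |

Theirs is the only proof of this theorem that we know. It orders the constants, builds a tower of $k+1$ counting modules, lifts the input from the lowest module to the highest, and simulates a Turing machine. It then removes existential predicate variables, and justifies this by a bijection between the three-valued stable models of two programs. Later work on linear programs retains the tower and the lifting (Charalambidis et al. 2026a). The bijection argument has been cited as an example of how laborious reasoning with this semantics can be (Charalambidis et al. 2026b).

This paper proves all of Table 1 without the tower, the lifting or the bijection. The simplifications are the following.

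- **Two-valued reasoning suffices.** We guard every recursive call so that it terminates. To verify a program, we write down its intended meaning and check the rules classically. In particular, the removal of existential predicate variables is justified in a few lines.
- **One level of arithmetic suffices.** We guess an order directly on the bit positions of our numbers. The only arithmetic is then one formula for $+1$ and one for $-1$.
- **The input needs no lifting.** We index the input cells by *sets* of constants, and such a set is already a binary number. The input becomes exponentially long, which is harmless because $k\ge1$.

Several ingredients are borrowed. Computation tables and guessed orders go back to Cook (1971) and Fagin (1974). Numbers as higher-order objects are due to Jones (2001), and arithmetic by partial application appears in Charalambidis et al. (2019). The choice rules and the enumeration of relations come from Charalambidis et al. (2025); we add a guard to the enumeration. Lemma 2.3 adapts ideas about acyclic, acceptable and tight programs (Apt and Bezem 1991; Apt and Pedreschi 1993; Fages 1994; Erdem and Lifschitz 2003). We invoke no earlier capture theorem. Apart from textbook facts about Turing machines, we use only the basic properties of the semantics stated in Appendix A.

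Section 2 fixes the language and our method of verification. Sections 3 and 4 treat the two semantics, Section 5 removes existential predicate variables, and Section 6 concludes. Two short appendices contain the semantics and the upper bounds.

## 2 Higher-Order Datalog with Negation: Preliminaries

A *type* is either $\iota$, of order $0$, or a predicate type $\rho_1\to\cdots\to\rho_m\to o$, where the $\rho_i$ are types. The order of the latter is one more than the largest order of a $\rho_i$, and is $1$ if $m=0$. *Expressions* are built from typed variables and constants by application, which may be partial. A *literal* is an expression of type $o$, an equality $E\approx E'$ between individuals, or the negation of one of these.

A *program* is a finite set of rules $p(\bar X)\leftarrow L_1,\dots,L_m$, where $\bar X$ lists distinct variables and the $L_i$ are literals. A variable that occurs only in the body is *existential*. A program belongs to *$(k+1)$-Order Datalog$^\neg$* if its variables have order at most $k$ and its predicate constants have order at most $k+1$.

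**Definition 2.1.** A program is *stratified* if its predicate constants can be assigned natural numbers, called strata, as follows. A predicate constant in a body has stratum at most that of the head. Its stratum is strictly smaller if it occurs under negation or inside an argument.

The Stratified+Choices fragment also allows choice rules. We need only one pair of them, where $b_0$ and $b_1$ head no other rule:
$$b_0(T)\leftarrow \mathtt{not}\ b_1(T).\qquad\qquad b_1(T)\leftarrow \mathtt{not}\ b_0(T).\tag{1}$$
Every program we construct is stratified, apart possibly from (1). We reserve stratum $0$ for $b_0$ and $b_1$.

**Queries:** A database $D$ is a finite set of facts over a fixed first-order schema. Its constants form the universe $U$, which as usual is non-empty, and $n=|U|$. A fact $e(\bar c)$ is added to a program as the rule $e(\bar X)\leftarrow\bar X\approx\bar c$. Individual constants of a program also join the universe, but our programs have none.

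A *query* $\mathcal Q$ maps databases to databases over a disjoint output schema. All queries are assumed *generic*, that is, they commute with renamings of constants. A query is in a complexity class if the problem of deciding whether a given fact lies in $\mathcal Q(D)$ is in that class. A fragment *captures* the class if it expresses exactly these queries. We put $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. The classes $k$-EXP and $k$-NEXP are deterministic and non-deterministic time $\exp_k(n^{O(1)})$.

**Ranked models:** The type $\iota$ ranges over $U$, and a predicate type ranges over all relations on its argument types. A *ground atom* is a predicate constant together with values for all its arguments. An *interpretation* is a set of ground atoms. An *instance* of a rule assigns values to its variables. In an interpretation, the body of an instance is evaluated classically.

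Consider a rule other than (1). We say that a body literal is a *call* if it contains a predicate constant from the stratum of the head, and a *guard* otherwise. By Definition 2.1, a call has the form $q(E_1,\dots,E_m)$, where the $E_i$ mention only lower strata. Evaluating the $E_i$ turns it into a ground atom.

**Definition 2.2.** An interpretation $M$ is a *ranked model* if:

- **(R1)** A ground atom is in $M$ if and only if it is the head of an instance whose body is true in $M$.
- **(R2)** The ground atoms of each positive stratum can be linearly ordered so that, in every instance whose guards are true in $M$, the calls (evaluated in $M$) precede the head.

The next lemma is all that our constructions need to know about the two semantics. It is proved in Appendix A.

**Lemma 2.3.** *Let $\Pi$ be a program, with its database included, that is stratified apart possibly from (1).*

1. *If $\Pi$ does not contain (1), then a ranked model of $\Pi$ is its well-founded model.*
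2. *Suppose that $\Pi$ contains (1), and that for every set $C$ of values of $T$ it has a ranked model $M_C$ in which $b_1$ denotes $C$. Then the stable models of $\Pi$ are exactly the $M_C$.*

**Definitions by formulas:** Let $\varphi$ be built with $\neg,\wedge,\exists$ from literals over predicates already defined. Other connectives and $\forall$ are abbreviations. Following Lloyd and Topor (1984), we introduce a fresh predicate for each subformula:
$$\begin{aligned}
p_L(\bar X)&\leftarrow L. &\qquad p_{\psi\wedge\chi}(\bar X)&\leftarrow p_\psi(\bar X),\,p_\chi(\bar X).\\
p_{\neg\psi}(\bar X)&\leftarrow\mathtt{not}\ p_\psi(\bar X). & p_{\exists Y\psi}(\bar X)&\leftarrow p_\psi(\bar X,Y).
\end{aligned}$$
Each new predicate is placed above those in its body, so these rules have no calls. Every ranked model therefore extends to one in which $p_\varphi$ has the classical meaning of $\varphi$. We write $p(\bar X):\equiv\varphi$ for these rules, with $p$ as the name of $p_\varphi$.

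In formulas, $Y=Z$ means $Y\approx Z$ for individuals and $\forall\bar V\,(Y(\bar V)\leftrightarrow Z(\bar V))$ for relations. Tuples are compared componentwise.

## 3 Capturing $k$-EXP under the Well-Founded Semantics

Fix $k\ge1$. There are two things to show: every query in $k$-EXP is expressed by a program, and every program can be evaluated in $k$-EXP. We do the first here. The second is a counting argument, given in Appendix B.

### 3.1 Numbers

Let $d\ge1$ be a constant, to be chosen below. Put $B_0=U^d$, and let $B_{j+1}$ be the power set of $B_j$. Thus $|B_j|=\exp_j(n^d)$, and for $j\ge1$ the set $B_j$ is the range of a type of order $j$.

We call the elements of $B=B_{k-1}$ *bits* and the subsets of $B$ *numbers*. There are $N=\exp_k(n^d)$ numbers. In this section $T,P$ range over numbers and $\bar Y,\bar Z$ over bits. The latter are $d$-tuples of variables if $k=1$, and single variables otherwise.

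We use two more variables of order $k$, ranging over relations $O\subseteq B\times B$ and $H\subseteq U\times B$. The pair $(O,H)$ is *good* if $n\ge2$, $O$ is a strict linear order on $B$, and $H$ is a bijection from $U$ onto an initial segment of this order. These are first-order conditions on $U$ and $B$, so a formula defines $\mathtt{good}(O,H)$. Since $|B|\ge n$, good pairs exist whenever $n\ge2$.

A good pair labels the bits $0,1,2,\dots$ and so identifies the numbers with $0,\dots,N-1$ in binary. It also enumerates $U$ as $u_0,\dots,u_{n-1}$, where $H$ sends $u_j$ to bit $j$. In this way the numbers below $2^n$ are the subsets of $U$.

Subtracting one flips a bit exactly when no lower bit is set. Adding one flips it exactly when no lower bit is clear. Accordingly, we define
$$\begin{aligned}
\mathtt{dec}(O,P,\bar Z)&:\equiv\ P(\bar Z)\leftrightarrow\exists\bar Y\,\big(O(\bar Y,\bar Z)\wedge P(\bar Y)\big),\\
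\mathtt{inc}(O,P,\bar Z)&:\equiv\ P(\bar Z)\leftrightarrow\exists\bar Y\,\big(O(\bar Y,\bar Z)\wedge\neg P(\bar Y)\big).
\end{aligned}$$
We write $P{-}1$ and $P{+}1$ for the partial applications $\mathtt{dec}(O,P)$ and $\mathtt{inc}(O,P)$. For a good pair they denote the predecessor and the successor of $P$ modulo $N$. We write $P=0$ for $\neg\exists\bar Z\,P(\bar Z)$.

### 3.2 The simulation

Let $\mathcal Q$ be in $k$-EXP and let $\mathtt{out}$ be an output predicate. If there are several, we repeat the construction with fresh names and a common $d$. We must decide whether $\mathtt{out}(\bar a)\in\mathcal Q(D)$.

**The input word:** Put $D^+=D\cup\{\mathtt{out}(\bar a)\}$, and let $\ell$ bound the arities in the two schemas. Fix a good pair. For $p<2^n$, list the subset $p$ of $U$ in increasing order as $x_1,x_2,\dots$, and set
$$w_p=\{\,e(i_1,\dots,i_m)\ :\ 1\le i_1,\dots,i_m\le\min(\ell,|p|)\ \text{ and }\ e(x_{i_1},\dots,x_{i_m})\in D^+\}.$$
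So $w_p$ records the facts among the first $\ell$ members of $p$. It is a letter of a fixed finite alphabet. The input word is $w=w_0\cdots w_{2^n-1}$.

*Example 1.* Let $D^+=\{e(u_0,u_2),\,e(u_2,u_1),\,\mathtt{out}(u_1)\}$ and $\ell=2$. The number $5$ is the set $\{u_0,u_2\}$, so $w_5=\{e(1,2)\}$. The number $6$ is $\{u_1,u_2\}$, so $w_6=\{e(2,1),\mathtt{out}(1)\}$.

Every fact is recorded in the letter indexed by its own set of constants. To decode $w$, replace each $i$ in $w_p$ by the position of the $i$-th lowest set bit of $p$, and take the union over all $p$. This takes time $2^{O(n)}$ and yields $D^+$ with each $u_j$ renamed to $j$.

**The machine:** Let $\mathcal T$ decode $w$ and then run the algorithm for $\mathcal Q$. By genericity, whichever good pair is used, $\mathcal T$ accepts if and only if $\mathtt{out}(\bar a)\in\mathcal Q(D)$. We may assume that $\mathcal T$ has one tape, starts at cell $0$, never moves to the left of that cell, and repeats a halting configuration forever. Since $k\ge1$, its running time is $\exp_k(n^{O(1)})$. Choose $d$ so that it halts in fewer than $N$ steps whenever $n\ge2$.

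The head stays within cells $0,\dots,N-1$, so we may join these cells into a circle without changing the computation. The *content* of a cell is its tape symbol, together with the state if the head is there. As usual, there is a fixed function $f$ such that a cell with content $y$, whose left and right neighbours have contents $x$ and $z$, has content $f(x,y,z)$ one step later.

**The first configuration:** Let $\bar A$ be variables for $\bar a$, and write $\bar W$ for $\bar A,O,H$. The initial content of cell $P$ is determined by finitely many tests, each of which is a formula:

- The head is at $P$ if and only if $P=0$.
- The cell holds an input letter if and only if $\forall\bar Z\,(P(\bar Z)\to\exists X\,H(X,\bar Z))$.
- In that case, $e(i_1,\dots,i_m)\in w_P$ if and only if $\exists\bar X\,\big(e(\bar X)\wedge\bigwedge_j\theta_{i_j}(X_j)\big)$. For $e=\mathtt{out}$, read $e(\bar X)$ as $\bar X=\bar A$.

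Here $\theta_i(X)$ says that $X$ is the $i$-th member of $P$:
$$\exists\bar Z\,\Big(H(X,\bar Z)\wedge P(\bar Z)\wedge\exists^{=i-1}\bar Y\,\big(P(\bar Y)\wedge O(\bar Y,\bar Z)\big)\Big).$$
The quantifier "there are exactly $i-1$" is a first-order abbreviation, since $i\le\ell$ is fixed. For each content $c$, some Boolean combination $\mathit{init}_c(\bar W,P)$ of the tests therefore says that cell $P$ initially has content $c$.

**The computation:** Define
$$\begin{aligned}
\mathtt{start}_c(\bar W,T,P)&:\equiv\ \mathtt{good}(O,H)\wedge T=0\wedge\mathit{init}_c(\bar W,P),\\
\mathtt{step}(O,H,T)&:\equiv\ \mathtt{good}(O,H)\wedge T\ne0.
\end{aligned}$$
In one new stratum, add the following rules for all contents $c,x,y,z$:
$$\mathtt{cell}_c(\bar W,T,P)\leftarrow\mathtt{start}_c(\bar W,T,P).\tag{2}$$
$$\begin{aligned}\mathtt{cell}_{f(x,y,z)}(\bar W,T,P)\leftarrow{}&\mathtt{step}(O,H,T),\ \mathtt{cell}_x(\bar W,T{-}1,P{-}1),\\&\mathtt{cell}_y(\bar W,T{-}1,P),\ \mathtt{cell}_z(\bar W,T{-}1,P{+}1).\end{aligned}\tag{3}$$

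Declare $\mathtt{cell}_c(\bar a,O,H,t,p)$ true exactly when $(O,H)$ is good and, in the run on the corresponding word, cell $p$ has content $c$ at time $t$. We check that this gives a ranked model.

If the pair is not good, all guards fail. If it is good and $t=0$, only (2) applies, and it gives the initial content. If it is good and $t>0$, only (3) applies. Exactly one triple $x,y,z$ then makes its body true, and $f(x,y,z)$ is the correct content. This proves (R1). For (R2), order the atoms with good pairs by $t$ and place the others anywhere.

**The output:** Let $\mathtt{accept}(\bar A):\equiv\exists O,H,T,P\ \bigvee_c\mathtt{cell}_c(\bar W,T,P)$, where $c$ ranges over the contents that carry the accepting state.

When $n=1$, genericity implies that the answer depends only on which input relations are non-empty. It is then given by a Boolean combination $\chi$ of the sentences $\exists\bar X\,e(\bar X)$. Writing $n=1$ for $\forall X\forall X'\,(X\approx X')$, we put
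$$\mathtt{out}(\bar A):\equiv\ (n=1\wedge\chi)\ \vee\ (n\ne1\wedge\mathtt{accept}(\bar A)).\tag{4}$$

The program is stratified. Its variables have order at most $k$, and its predicates have order at most $k+1$. It has a ranked model in which $\mathtt{out}$ is the required relation. By Lemma 2.3 we have proved:

**Theorem 3.1.** *For $k\ge1$, every query in $k$-EXP is expressed under the well-founded semantics by a stratified $(k+1)$-Order Datalog$^\neg$ program.*

Appendix B proves the converse, for programs that need not be stratified.

**Theorem 3.2.** *For $k\ge1$, every query expressed by a $(k+1)$-Order Datalog$^\neg$ program under the well-founded semantics is in $k$-EXP.*

## 4 Capturing $k$-NEXP and co-$k$-NEXP under the Stable Model Semantics

Let $\mathcal Q$ be in $k$-NEXP. The machine $\mathcal T$ is now non-deterministic. We may assume that at each step it chooses one of two transition functions, and that all its runs halt in fewer than $N$ steps when $n\ge2$. Let $f_0$ and $f_1$ be the corresponding functions on cell contents.

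Add the choice rules (1), with $T$ ranging over numbers; all output predicates share this pair. Replace (3) by two copies, for $i=0,1$. Copy $i$ uses $f_i$ in place of $f$ and has the additional guard $b_i(T)$.

Let $C\subseteq B_k$. Together with a good pair, $C$ selects a run: the step leading to time $t$ uses $f_1$ if $t\in C$, and $f_0$ otherwise. Interpret $b_1$ as $C$, $b_0$ as its complement, and the $\mathtt{cell}$ predicates by the selected runs. For each $t$, exactly one of the two new guards holds. The check in Section 3.2 therefore applies unchanged and gives a ranked model $M_C$. By Lemma 2.3, the $M_C$ are exactly the stable models.

For any fixed good pair, every run is selected by some $C$. Moreover, the existence of an accepting run does not depend on the pair. Hence, for $n\ge2$,
$$\mathtt{accept}(\bar a)\text{ holds in some stable model}\iff\mathcal T\text{ has an accepting run}.\tag{5}$$
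So (4) expresses $\mathcal Q$ under brave reasoning.

If $\mathcal Q$ is in co-$k$-NEXP, take a machine $\mathcal T$ for the complementary problem, and replace $\mathtt{accept}(\bar A)$ by $\neg\mathtt{accept}(\bar A)$ in (4). By (5), for $n\ge2$ the atom $\mathtt{out}(\bar a)$ holds in all stable models exactly when $\mathcal T$ has no accepting run, that is, when $\mathtt{out}(\bar a)\in\mathcal Q(D)$. The case $n=1$ is again settled by $\chi$. This proves:

**Theorem 4.1.** *For $k\ge1$, every query in $k$-NEXP (respectively co-$k$-NEXP) is expressed under brave (respectively cautious) reasoning by a $(k+1)$-Order Datalog$^\neg$ program that is stratified apart from (1).*

*Remark.* The cautious rule of Charalambidis et al. (2025) asks for some ordering that leads to rejection. We negate $\mathtt{accept}$ instead, because one set $C$ selects different runs under different orders. For example, suppose a machine accepts exactly when its first two choices are $0$ and $1$. Exchanging the two lowest bits exchanges these choices, so every $C$ leads to rejection under some order.

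The converse of Theorem 4.1 is also proved in Appendix B.

**Theorem 4.2.** *For $k\ge1$, every query expressed by a $(k+1)$-Order Datalog$^\neg$ program under brave (respectively cautious) reasoning is in $k$-NEXP (respectively co-$k$-NEXP).*

## 5 Eliminating Existential Predicate Variables

Our definitions by formulas use existential predicate variables. Following Charalambidis et al. (2025), we replace each of them by a search that starts at the empty relation and inserts tuples. We insert only *new* tuples, so that the search terminates.

Let $R$ be an existential predicate variable of a rule $p(\bar X)\leftarrow\mathit{Body}$. Replace this rule by the following ones, where $\mathtt{try}$, $\mathtt{empty}$ and $\mathtt{add}$ are fresh:
$$\begin{aligned}
p(\bar X)&\leftarrow\mathtt{try}(\bar X,\mathtt{empty}).\\
\mathtt{try}(\bar X,R)&\leftarrow\mathit{Body}.\\
\mathtt{try}(\bar X,R)&\leftarrow\mathtt{not}\ R(\bar Z),\ \mathtt{try}(\bar X,\mathtt{add}(R,\bar Z)).
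\end{aligned}$$
The predicate $\mathtt{empty}$ has no rules, and $\mathtt{add}(R,\bar Z,\bar Y):\equiv R(\bar Y)\vee\bar Y=\bar Z$.

**Lemma 5.1.** *Let $\Pi$ be a $(k+1)$-Order Datalog$^\neg$ program that is stratified apart possibly from (1). There is a program $\Pi'$ of the same kind, with the same choice rules and no existential predicate variables, such that for every database $D$ each ranked model of $\Pi\cup D$ extends to a ranked model of $\Pi'\cup D$.*

*Proof.* Consider one replacement. Put $\mathtt{try}$ in the stratum of $p$. The definitions of $\mathtt{empty}$ and $\mathtt{add}$ mention no old predicate, so they fit below $p$ once the positive strata are shifted upward. Stratification and the bounds on orders are preserved.

Given a ranked model, extend it to the definitions of $\mathtt{empty}$ and $\mathtt{add}$. Declare $\mathtt{try}(\bar x,r)$ true exactly when $\mathit{Body}$ has a true instance with $\bar X=\bar x$ and $R\supseteq r$.

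A superset of $r$ either equals $r$ or contains $r\cup\{\bar z\}$ for some $\bar z\notin r$. This gives (R1) for $\mathtt{try}$. Every relation contains the empty one, so (R1) still holds for $p$.

For (R2), insert the atoms $\mathtt{try}(\bar x,r)$ immediately before $p(\bar x)$, in order of decreasing $|r|$. This takes care of the first and third rules. In the second rule, if the guards hold, the calls are old atoms that precede $p(\bar x)$. They therefore precede the inserted atoms too.

The replacement removes the existential variable $R$ and copies no other. The existential variables it creates, in $\bar Z$ and in the definition of $\mathtt{add}$, have lower order than $R$. So we can eliminate all those of order $k$, then those of order $k-1$, and so on down to order $1$. ∎

Apply Lemma 5.1 to the programs of Theorems 3.1 and 4.1. By Lemma 2.3, the extended ranked models are the well-founded model and the stable models, respectively, of the new programs. These programs therefore express the same queries. Together with Theorems 3.2 and 4.2, this establishes Table 1.

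**Theorem 5.2.** *Let $k\ge1$. For generic queries, with no ordering of the database assumed:*

1. *Under the well-founded semantics, $(k+1)$-Order Datalog$^\neg$ and Stratified $(k+1)$-Order Datalog$^{\neg,\not\exists}$ capture $k$-EXP.*
2. *Under the stable model semantics, $(k+1)$-Order Datalog$^\neg$ and Stratified+Choices $(k+1)$-Order Datalog$^{\neg,\not\exists}$ capture $k$-NEXP with brave reasoning and co-$k$-NEXP with cautious reasoning. One pair of choice rules suffices.*

*In each case, every fragment between the two captures the same class.*

Taking the union over $k$, each of these languages captures ELEMENTARY when the order is unrestricted.

## 6 Conclusions and Future Work

The capture theorem needs only two recursions: one fills in a computation table, and the other searches through relations. Both terminate, so their correctness is a two-valued matter. Charalambidis et al. (2025) also show that their transformation preserves the semantics of arbitrary unstratified programs. The capture theorem does not require that statement, and we have not reproved it.

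Our constructions use the semantics only through Lemma 2.3. It would be interesting to know whether a similar lemma holds for the equilibrium semantics of Charalambidis et al. (2026b), where variables also range over three-valued objects.

## Appendix A: The Semantics and the Proof of Lemma 2.3

We recall the semantics of Bogaerts et al. (2024). A pair $(I,J)$ of interpretations with $I\subseteq J$ makes a ground atom true if it is in $I$, false if it is outside $J$, and undefined otherwise. Variables always take two-valued values. Negation and conjunction follow Kleene's strong tables, so a body with a false literal is false.

To evaluate an application, apply the value of the function to every two-valued completion of the value of the argument. Entries on which all results agree are kept, and the others are undefined. In particular, an expression whose predicate constants are all two-valued has its classical value.

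Let $\mathcal A_1(I,J)$ be the set of heads of instances whose body is true, and $\mathcal A_2(I,J)$ the set of heads of instances whose body is not false. Put $\mathcal A=(\mathcal A_1,\mathcal A_2)$. Write $(I,J)\preceq(I',J')$ if $I\subseteq I'$ and $J'\subseteq J$. The operator $\mathcal A$ is $\preceq$-monotone (Bogaerts et al. 2024, Lemma 6.1).

If $(I,J)\preceq\mathcal A(I,J)$, then $\mathcal A_1(\cdot,J)$ is a monotone operator on the subsets of $J$, and $\mathcal A_2(I,\cdot)$ is one on the supersets of $I$ (Denecker et al. 2002, Proposition 3.1). For such pairs put
$$\mathcal S(I,J)=\big(\operatorname{lfp}\mathcal A_1(\cdot,J),\ \operatorname{lfp}\mathcal A_2(I,\cdot)\big).$$
Every fixpoint of $\mathcal S$ is a fixpoint of $\mathcal A$.

- The *well-founded model* is the $\preceq$-least fixpoint of $\mathcal S$. The iterates of $\mathcal S$, starting from the everywhere undefined pair, are defined and increase to it (Denecker et al. 2002, Theorem 3.7).
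- $M$ is a *stable model* if $\mathcal S(M,M)=(M,M)$. Equivalently, $\mathcal A(M,M)=(M,M)$ and $M=\operatorname{lfp}\mathcal A_1(\cdot,M)$.

A program outputs the facts over the output schema that are true in the well-founded model, in some stable model (brave reasoning), or in all stable models (cautious reasoning).

*Proof of Lemma 2.3.* Let $M$ be a ranked model. Call the ground atoms of $b_0$ and $b_1$ *choice atoms*. Order the other ground atoms by stratum, and within a stratum as in (R2). We claim:

> $(*)$ If $I\subseteq J$ both agree with $M$ on the choice atoms and on all atoms preceding $\alpha$, then $\mathcal A_1(I,J)$ and $\mathcal A_2(I,J)$ agree with $M$ on $\alpha$.

Take an instance with head $\alpha$. Its guards and the arguments of its calls mention only lower strata, so they have the same values as in $M$. If a guard is false, the body is false, as it is in $M$. Otherwise the calls precede $\alpha$, and again the body has the same value as in $M$. Now $(*)$ follows from (R1).

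By $(*)$ and induction along the order, a fixpoint of $\mathcal A$ that agrees with $M$ on the choice atoms equals $(M,M)$. This proves part 1.

For part 2, a stable model is a two-valued fixpoint of $\mathcal A$, so by (1) it makes $b_0$ the complement of $b_1$. It thus agrees with some $M_C$ on the choice atoms, and hence equals $M_C$.

Conversely, let $M=M_C$. By (R1), $\mathcal A(M,M)=(M,M)$. Let $I=\operatorname{lfp}\mathcal A_1(\cdot,M)$. Since $I=\mathcal A_1(I,M)$, the rules (1) give
$$b_i(t)\in I\iff b_{1-i}(t)\notin M\iff b_i(t)\in M.$$
The same induction, using $(*)$ with $J=M$, now yields $I=M$. So $M$ is stable. ∎

## Appendix B: The Upper Bounds

*Proof of Theorems 3.2 and 4.2.* Fix a $(k+1)$-Order Datalog$^\neg$ program. Call a quantity *small* if it is at most $\exp_k(q(n))$ for a polynomial $q$ that depends only on the program. Sums and products of two small quantities are small.

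By induction on $j$, a type of order $j$ has at most $\exp_j(\mathrm{poly}(n))$ elements. Hence the numbers of ground atoms and of rule instances are small. Also, a two- or three-valued relation of order at most $k+1$ is a table of small size. When a two-valued relation is an argument, its table, read as a binary number, serves as its index.

Every expression of the program has order at most $k+1$, so every argument has order at most $k$. To evaluate an application, loop over the small set of elements of the argument type, select the completions, and merge the corresponding rows of the function's table. Doing this for every instance computes $\mathcal A(I,J)$ in small time.

A strictly monotone sequence of sets of ground atoms has small length. So each least fixpoint in $\mathcal S$ takes a small number of applications of $\mathcal A$, and the well-founded model takes a small number of applications of $\mathcal S$. This proves Theorem 3.2.

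For Theorem 4.2, guess an interpretation $M$ and check in small time that $\mathcal A(M,M)=(M,M)$ and $M=\operatorname{lfp}\mathcal A_1(\cdot,M)$. Accepting when the check succeeds and the given fact is in $M$ decides brave reasoning. Accepting when the check succeeds and the fact is not in $M$ decides the complement of cautious reasoning. ∎
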